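\documentclass[a4paper,abstracton]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Rob}{\mathrm{Rob}}
\newcommand{\Val}{\operatorname{Val}}
\newcommand{\const}{\mathrm{const}}

\begin{document}

\title{On the Complexity of Robust Multi-Stage Problems with an Arbitrary Nominal Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider combinatorial optimization over $K$ stages with budgeted cost uncertainty. Goerigk, Lendl and Wulf proved that, with discrete budgets, the $K$-stage independent set, vertex cover and traveling salesman problems are $\Sigma^p_{2K-1}$-complete, and PSPACE-complete if $K$ is part of the input. This has since been extended to a large class of NP-complete nominal problems.

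We remove the assumption that the nominal problem is hard. It only needs to have efficiently constructible instances with large solutions. Every such problem becomes PSPACE-complete if $K$ is part of the input, already with budget one in each stage. This holds for continuous budgets too, although these lead to problems in NP for every fixed $K$. With discrete budgets and fixed $K\ge3$, every such problem is strongly $\Sigma^p_{2K-4}$-hard, and this bound is best possible. We also determine the exact level for classical polynomially solvable problems. It is $2K-3$ for selection, representative selection and acyclic shortest path, and $2K-2$ for assignment and spanning tree.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

In a robust multi-stage problem, a solution is bought piece by piece while an adversary changes the prices. Such a problem may be hard because good solutions are hard to find even when all prices are known. It may also be hard because one must decide when to buy each piece.

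The known completeness theorems for many stages rely on the first difficulty. They take an NP-hardness reduction for the underlying \emph{nominal} problem and spread its variable gadgets over the stages. They therefore do not apply to selection, assignment or spanning tree, which are among the standard problems of robust optimization. In this paper we show that the timing of the purchases alone gives PSPACE-completeness. For a fixed number of stages and discrete budgets, it accounts for all but at most three levels of the polynomial hierarchy.

\subsection{Background}

Budgeted uncertainty is due to Bertsimas and Sim \cite{BS03}, who showed that it preserves polynomial solvability if there is a single stage. Our starting point is the work of Goerigk, Lendl and Wulf \cite{GLW22a}. Using a robust satisfiability problem, they showed that $K$-stage independent set, vertex cover and TSP with discrete budgeted uncertainty are $\Sigma^p_{2K-1}$-complete for fixed $K\ge2$ and PSPACE-complete in general. They contrasted this with continuous budgeted cost uncertainty, for which two-stage problems lie in NP (see also \cite{HKW15,BK17,BG20}).

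Gr\"une and Wulf \cite{GW23,GW24} turned the two-stage and recoverable results of \cite{GLW22a} into meta-theorems. The most general multi-stage result we know is by Gr\"une, Johannes, Orlin and Wulf \cite{GJOW26}. In a formulation where the adversary blocks elements, they obtain $\Sigma^p_{2K-1}$- and PSPACE-completeness for all \emph{NP-S-complete} problems, that is, problems that are NP-complete under solution-embedding reductions. Static, two-stage and $K$-adaptable linear and integer programs are classified in \cite{PKGH26}.

Less is known for easy nominal problems. Two-stage selection and representative selection with discrete budgets are NP-hard \cite{GLW22b,GHW26}; see \cite{CGKZ18} for formulations and tractable variants. Multi-stage selection and assignment with listed scenarios are studied computationally in \cite{GH21}. Goerigk, Kasperski and Zieli\'nski \cite{GKZ22} proved two-stage NP-hardness under general convex uncertainty for a nominal problem with only one feasible solution, and we use the same nominal problem. Hardness beyond NP is known in neighboring models, such as recoverable shortest paths \cite{JKZ24} and fortification games for paths and flows \cite{BCCH24}.

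\subsection{Contributions}

We use the multi-stage model of \cite[Section~4.6]{GLW22a}. An instance of a nominal problem describes a ground set $E$ of polynomial size and a family $\X\subseteq2^E$ of feasible sets, with membership decidable in polynomial time. Each stage $t=1,\dots,K$ has nominal costs $c^t_e$, deviations $d^t_e$ and a budget $\Gamma_t$. These are nonnegative integers, and $\Gamma_1=0$. The adversary chooses a vector from
\[
\Z_t=\{\zeta\in\{0,1\}^E:\|\zeta\|_1\le\Gamma_t\}
\quad\text{or}\quad
\Z_t=\{\zeta\in[0,1]^E:\|\zeta\|_1\le\Gamma_t\}
\]
in the \emph{discrete} and the \emph{continuous} case, respectively. He \emph{attacks} $e$ if $\zeta_e=1$. The buyer then sees the \emph{prices} $c^t_e+\zeta_ed^t_e$ and buys some elements that she does not own yet. In the end she must own a feasible set. Formally, let $V_{K+1}(X)$ be $0$ for $X\in\X$ and $\infty$ otherwise, and let
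\begin{equation}\label{eq:rec}
V_t(X)=\max_{\zeta\in\Z_t}\ \min_{Y\subseteq E\setminus X}\Big(\sum_{e\in Y}(c^t_e+\zeta_ed^t_e)+V_{t+1}(X\cup Y)\Big).
\end{equation}
The question is whether $\Rob:=V_1(\emptyset)$ is at most a given rational number. We call $c^t_e+d^t_e$ the \emph{upper cost}, and we call a price \emph{fixed} if its deviation is zero. For a maximization problem, min and max are exchanged, $\infty$ becomes $-\infty$, the deviations satisfy $-c^t_e\le d^t_e\le0$, and we ask whether $\Rob$ is at least the given number.

Our only assumption is the following. A nominal problem \emph{has large solutions} if, in time polynomial in $n$, one can construct an instance together with
\begin{itemize}
\item for maximization: a set $N$ of $n$ elements that is contained in a feasible set;
\item for minimization: a set $N$ of $n$ elements and a set $D$, such that some feasible set avoids $D$ and every feasible set avoiding $D$ contains $N$.
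\end{itemize}
For minimization it suffices to exhibit an inclusion-minimal feasible set $S$ with $|S|\ge n$ and to take $N\subseteq S$ and $D=E\setminus S$. So all problems in Table~\ref{tab} have large solutions. So does every NP-S-complete problem, with its solutions as feasible sets: apply a solution-embedding reduction to the formula $x_1\wedge\dots\wedge x_n$.

Our results are as follows. All hardness results hold with polynomially bounded costs.
\begin{itemize}
\item If $K$ is part of the input, every problem with large solutions is PSPACE-complete under discrete budgeted uncertainty, even if all budgets are at most one (Theorem~\ref{thm:disc} in Section~\ref{sec:purch}). This strengthens the PSPACE result of \cite{GLW22a}. For example, independent set remains PSPACE-complete on graphs without edges.
\item The same holds under continuous budgeted uncertainty (Theorem~\ref{thm:cont} in Section~\ref{sec:cont}). The difference between discrete and continuous budgets found in \cite{GLW22a} persists for each fixed $K$, but disappears when $K$ is unbounded.
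\item For fixed $K\ge3$ and discrete budgets, every problem with large solutions is $\Sigma^p_{2K-4}$-hard, and one such problem lies in $\Sigma^p_{2K-4}$ (Theorem~\ref{thm:purch} and Corollary~\ref{cor:all} in Section~\ref{sec:fixedpurch}).
\item The two levels between this bound and the upper bound $\Sigma^p_{2K-1}$ are attained by classical problems (Sections~\ref{sec:sel}--\ref{sec:graphs}). In particular, two-stage assignment and two-stage spanning tree are $\Sigma^p_2$-complete.
\end{itemize}
Open questions are collected in Section~\ref{sec:concl}.

\begin{table}[htbp]
\centering
\begin{tabular}{r|ccc}
 & fixed $K\ge3$, & fixed $K$, & $K$ in the input,\\
nominal problem & discrete & continuous & either type\\ \hline
any with large solutions & $\Sigma^p_{2K-4}$-hard & in NP & PSPACE\\
purchasing & $\Sigma^p_{2K-4}$ & in NP & PSPACE\\
(representative) selection & $\Sigma^p_{2K-3}$ & in NP & PSPACE\\
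acyclic shortest path & $\Sigma^p_{2K-3}$ & in NP & PSPACE\\
assignment, spanning tree & $\Sigma^p_{2K-2}$ & in NP & PSPACE\\
indep.\ set, vertex cover, TSP & $\Sigma^p_{2K-1}$ & in NP & PSPACE
\end{tabular}
\caption{Overview. A class name alone means completeness. The discrete results in the last row are from \cite{GLW22a}.}\label{tab}
\end{table}

\section{Robust Adjustable Purchasing}\label{sec:purch}

Our general results come from the minimization problem in which everything must be bought.

\begin{quote}
Problem $K$-stage \textsc{Purchasing}\\
\textbf{Instance:} A set $E$ of items; costs, deviations and budgets for $K$ stages; a number $T$.\\
\textbf{Question:} Is $\Rob\le T$ for $\X=\{E\}$?
\end{quote}

\begin{lemma}\label{lem:transfer}
For either type of uncertainty, $K$-stage \textsc{Purchasing} reduces to the $K$-stage version of every problem with large solutions. The reduction preserves $K$, the budgets, and polynomial bounds on the costs.
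\end{lemma}
\begin{proof}
Take a \textsc{Purchasing} instance with $n$ items, largest upper cost $U$ and value $v\le nU$. Identify its items with $N$.

For minimization, keep the data on $N$. In all stages, give $D$ the fixed price $nU+1$ and the remaining elements the fixed price $0$. The buyer pays at most $v$ if she plays optimally on $N$ and, in the last stage, completes $N$ to a feasible set avoiding $D$. If the adversary plays optimally on $N$, she pays at least $v$, because every feasible set meets $D$ or contains $N$. So $\Rob=v$.

For maximization, give $e\in N$ the nominal profit $U-c^t_e$ and the deviation $-d^t_e$, and give all other elements profit $0$. As before, the buyer can guarantee $nU-v$. Conversely, any strategy gives a \textsc{Purchasing} strategy if we restrict it to $N$ and add the missing items in the last stage. This does not lower the profit, so $\Rob=nU-v$.
\end{proof}

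We now describe a \textsc{Purchasing} instance $P(\varphi)$ that serves for both types of uncertainty. Let $\varphi$ be a CNF formula in $x_1,\dots,x_n$, with $n$ even. For each $i$ there are items $x_i,\overline x_i,a_i$ of \emph{regular price} $2$. For each clause $C$ there is an item $C$ of regular price $1$. Unless stated otherwise, the price of an item is fixed at its regular price. A \emph{sale} of a set $S$ is a stage with budget $1$ in which the items of $S$ have nominal cost $0$ and deviation $2$. There are $3n+1$ stages.
\begin{itemize}
\item For odd $i\le n$, the items $x_i,\overline x_i$ have the fixed price $1$ in stage $i$, and the budget is $0$. For even $i\le n$, stage $i$ is a sale of $\{x_i,\overline x_i\}$.
\item Then, for each $i$ and each $\ell\in\{x_i,\overline x_i\}$, there is a sale of $S_\ell=\{\ell,a_i\}\cup\{C:\ell\in C\}$.
\item In the last stage, the clause items have nominal cost $0$ and deviation $1$, and the budget is $1$.
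\end{itemize}
No price in the last stage exceeds the regular price, so any purchase at the regular price can be postponed to that stage. We may thus assume that only $x_i$ and $\overline x_i$ can be bought in stage $i\le n$.

We describe the state after stage $i\le n$ by the set $R$ of literals of $x_1,\dots,x_i$ that have \emph{not} been bought. Let $X_R$ be the set of those that have been bought, and put
\[
U_i(R)=V_{i+1}(X_R)+|X_R|-3n .
\]
Then $\Rob=3n+U_0(\emptyset)$. We call $R$ \emph{consistent} if it contains exactly one literal of each of $x_1,\dots,x_i$. In that case we read $R$ as the set of true literals of an assignment.

\begin{lemma}\label{lem:end}
The following holds for both types of uncertainty. If $R$ is inconsistent, then $U_n(R)\ge1$. If $R$ is consistent, then $U_n(R)=0$ if $R$ satisfies $\varphi$, and $U_n(R)=1$ otherwise.
\end{lemma}
\begin{proof}
Let $r_i=|R\cap\{x_i,\overline x_i\}|$ and $Q=R\cup\{a_i:r_i=0\}$. Each $S_\ell$ contains at most one item of $Q$. By always attacking that item, the adversary keeps every item of $Q$ at price $2$. Hence
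\[
U_n(R)\ge\sum_{i=1}^n\big(2\max\{1,r_i\}+(2-r_i)-3\big)=|\{i:r_i\ne1\}| .
\]
Now let $R$ be consistent. If $R$ violates a clause $C$, then each $S_\ell$ contains at most one item of $Q\cup\{C\}$. The adversary attacks these items, and he attacks $C$ in the last stage. This gives $U_n(R)\ge1$.

For the upper bounds, the buyer takes all remaining items of $S_\ell$ in its sale, for each $\ell\in R$. This costs at most $2$ per sale. Only the violated clauses are left, and together they cost at most $1$ in the last stage.
\end{proof}

Consider a state $R$ after stage $i-1$. Let $u_\emptyset,u_x,u_{\overline x},u_{x\overline x}$ be the values of $U_i$ at $R$, $R\cup\{x_i\}$, $R\cup\{\overline x_i\}$ and $R\cup\{x_i,\overline x_i\}$. If $p$ and $\overline p$ denote the prices of $x_i$ and $\overline x_i$ in stage $i$, then \eqref{eq:rec} becomes
\begin{equation}\label{eq:step}
U_{i-1}(R)=\max_{(p,\overline p)}\min\{u_{x\overline x},\ \ u_x+\overline p-1,\ \ u_{\overline x}+p-1,\ \ u_\emptyset+p+\overline p-2\}.
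\end{equation}
For odd $i$ we have $p=\overline p=1$, and \eqref{eq:step} is just the least of the four values.

\begin{theorem}\label{thm:disc}
Let $K$ be part of the input. With discrete budgeted uncertainty, the $K$-stage version of every problem with large solutions is PSPACE-complete, even if all budgets are at most $1$. For \textsc{Purchasing}, nominal and upper costs in $\{0,1,2\}$ suffice.
\end{theorem}
\begin{proof}
The game has polynomially many moves of polynomial length, so the problem is in PSPACE. By Lemma~\ref{lem:transfer}, it remains to show hardness of \textsc{Purchasing}. We reduce from the PSPACE-complete problem of deciding $\exists x_1\forall x_2\cdots\forall x_n\,\varphi$ \cite{GJ79}, using $P(\varphi)$.

Let $e_i$ be the number of even indices in $\{i+1,\dots,n\}$. We claim that $U_i(R)+e_i\ge1$ for inconsistent $R$. For consistent $R$, we claim that $U_i(R)+e_i$ is $0$ if the quantified formula that remains after substituting $R$ is true, and $1$ otherwise.

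We use backward induction, starting from Lemma~\ref{lem:end}. The step for odd $i$ is immediate. For even $i$, the minimum in \eqref{eq:step} is nondecreasing in the prices, so only $(p,\overline p)=(2,0)$ and $(0,2)$ matter. Write $\tilde u=u+e_i$. After adding $e_{i-1}=e_i+1$, the choice $(2,0)$ yields
\[
\min\{\tilde u_{x\overline x}+1,\ \tilde u_x,\ \tilde u_{\overline x}+2,\ \tilde u_\emptyset+1\}.
\]
This is at least $1$ if $R$ is inconsistent, and it equals $\tilde u_x$ if $R$ is consistent. The choice $(0,2)$ is symmetric. So for consistent $R$ we obtain $\max\{\tilde u_x,\tilde u_{\overline x}\}$, which proves the claim. Thus $\Rob=5n/2$ if the sentence is true, and $\Rob=5n/2+1$ otherwise.
\end{proof}

Some assumption on the size of solutions is needed, unless $\mathrm{PSPACE}=\mathrm{P}^{\mathrm{NP}}$. If all feasible sets have constant size, only polynomially many sets $X$ and $Y$ matter in \eqref{eq:rec}. In the discrete case all values $V_t(X)$ can then be computed by binary search with an NP oracle.

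\section{Continuous Budgeted Uncertainty}\label{sec:cont}

We begin with upper bounds. The first one iterates the two-stage argument of \cite{BG20,GLW22a}.

\begin{lemma}\label{lem:upper}
With continuous budgeted uncertainty, the $K$-stage version of every nominal problem is in NP for fixed $K$, and in PSPACE if $K$ is part of the input.
\end{lemma}
\begin{proof}
We treat minimization; maximization is symmetric. If $V_t(X)$ is finite, it is the optimum of a linear program in $|E|+1$ variables: maximize $v$ subject to $\zeta\in\Z_t$ and
\[
v\le\sum_{e\in Y}(c^t_e+\zeta_ed^t_e)+V_{t+1}(X\cup Y)
\]
for all $Y\subseteq E\setminus X$ with $V_{t+1}(X\cup Y)<\infty$.

An optimal basis uses at most $|E|+1$ sets $Y$, and dropping the others does not change the optimum. As a certificate we take a tree of depth $K$ that lists between $1$ and $|E|+1$ purchases at each inner node and has feasible sets at its leaves. Solving the restricted programs from the leaves upwards gives an upper bound on $\Rob$, which is exact for a suitable tree. For fixed $K$ this takes polynomial time.

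For general $K$, let $\sigma\ge K$ be the input length. Consider the table of all values of $V_{t+1}$, written as possibly unreduced fractions of at most $B$ bits. By Cramer's rule, each coordinate of a basic solution is an affine function of at most $|E|+1$ table entries, with coefficients computable from the basis in polynomial time. It therefore has at most $(B+1)\sigma^{O(1)}$ bits. It follows that all tables have length $2^{\sigma^{O(1)}}$.

Integers can be added, multiplied and compared in space logarithmic in their length. So a transducer that runs through all $X$ and all bases, and keeps the index of the best feasible basis, computes the table of $V_t$ from that of $V_{t+1}$ in polynomial work space. The composition of $K$ such transducers runs in polynomial space if intermediate bits are recomputed when needed.
\end{proof}

For hardness we reuse $P(\varphi)$. An adversary who can split his budget makes the buyer indifferent between the two literals on sale. The effect is that of a fair coin.

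\begin{theorem}\label{thm:cont}
Theorem~\ref{thm:disc} also holds for continuous budgeted uncertainty.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:transfer} and~\ref{lem:upper}, it suffices to show hardness of \textsc{Purchasing}. Papadimitriou \cite{Pap85} proved that it is PSPACE-complete to decide, for a CNF formula $\varphi$, whether
\[
\omega(\varphi):=\max_{x_1}\ \mathbb{E}_{x_2}\ \max_{x_3}\cdots\mathbb{E}_{x_n}\ \varphi(x)>\tfrac12 ,
\]
where each expectation is over a uniform bit.

We show by backward induction that $U_i(R)\ge1$ for inconsistent $R$ and $U_i(R)\in[0,1]$ for consistent $R$, and that for consistent $R$
\begin{equation}\label{eq:coin}
U_{i-1}(R)=\begin{cases}\min\{u_x,u_{\overline x}\}& i\text{ odd},\\ (u_x+u_{\overline x})/2& i\text{ even}.\end{cases}
\end{equation}
Lemma~\ref{lem:end} starts the induction, and the odd step is again immediate. For even $i$, the prices in \eqref{eq:step} range over $p,\overline p\ge0$ with $p+\overline p\le2$. If $R$ is inconsistent, then $p=\overline p=1$ gives $U_{i-1}(R)\ge1$.

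Let $R$ be consistent. The mean of the two middle terms in \eqref{eq:step} is always at most $(u_x+u_{\overline x})/2$. For
\[
p=1+\frac{u_x-u_{\overline x}}2,\qquad \overline p=1-\frac{u_x-u_{\overline x}}2 ,
\]
both middle terms equal $(u_x+u_{\overline x})/2\le1$, and both outer terms are at least $1$. This proves \eqref{eq:coin}.

Consequently $\Rob=3n+1-\omega(\varphi)$. Since $\omega(\varphi)$ is a multiple of $2^{-n}$, we have $\omega(\varphi)>1/2$ if and only if $\Rob\le3n+1/2-2^{-n}$.
\end{proof}

\section{Discrete Budgeted Uncertainty}\label{sec:disc}

In this section the budgets are discrete and $K$ is fixed. The instance $P(\varphi)$ spends $2n+1$ stages on evaluating $\varphi$, and we must now do this in one or two. Section~\ref{sec:tools} shows that the earlier stages can always simulate quantifiers. The remaining subsections construct the final stages for each problem.

We allow fractional costs with a common denominator of polynomial size, which is removed by scaling. We write $[a]_+=\max\{a,0\}$, and $|z|$ for the number of ones in a binary vector $z$. The symbol $\const$ denotes numbers that are computable in polynomial time and do not depend on $z$. As in \cite{BS03}, we use that the sum of the $\Gamma$ largest of some numbers $d_e\ge0$ (of all of them, if there are fewer) equals
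\begin{equation}\label{eq:top}
\min_{\pi\ge0}\Big(\Gamma\pi+\sum_e[d_e-\pi]_+\Big),
\end{equation}
and that the minimum is attained at $0$ or at some $d_e$.

\subsection{Stages as Quantifiers}\label{sec:tools}

A binary vector is \emph{balanced} if exactly half of its entries are $1$. For a function $f$ of binary blocks $z=(z^1,\dots,z^q)$, let
\[
\Val(f)=\min_{z^1}\max_{z^2}\min_{z^3}\cdots f(z),
\]
where the maxima range over balanced vectors and the minima over all binary vectors. We call the odd blocks \emph{existential} and the even blocks \emph{universal}.

An \emph{end game} consists of an instance $(E,\X)$ of a minimization problem whose feasible sets all have the same size, a set $N$ of \emph{switches} contained in some feasible set, and data for $r$ stages. Here the first stage may have a positive budget. For $z\in\{0,1\}^N$, let $W(z)$ be the value of these $r$ stages when the buyer initially owns exactly the switches $i$ with $z_i=0$.

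\begin{lemma}\label{lem:quant}
Let an end game, a vector $\lambda\in\mathbb{Q}^N$ and a partition of $N$ into blocks $N_1,\dots,N_{2s-1}$ be given, where the universal blocks have even size. In polynomial time one can construct an instance on $(E,\X)$ with $s+r$ stages such that
\[
\Rob=\const+\Val\big(W(z)-\lambda^\top z\big).
\]
Its costs are bounded by a polynomial in $|E|$, $\|\lambda\|_\infty$ and the largest upper cost $U$ of the end game.
\end{lemma}
\begin{proof}
Let $\rho$ be the size of the feasible sets, $M=\rho U+\|\lambda\|_\infty$ and $\Omega=\rho(U+2M)+1$. The last $r$ stages are those of the end game, with $2M$ added to all nominal costs. This adds $2M(\rho-|N|+|z|)$ to $W(z)$. Stage $t\le s$ is defined as follows.
\begin{itemize}
\item Each $i\in N_{2t-1}$ has the fixed price $2M+\lambda_i$.
\item If $t\ge2$, each $i\in N_{2t-2}$ has nominal cost $M+\lambda_i$ and deviation $\Omega$, and $\Gamma_t=|N_{2t-2}|/2$.
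\item All other elements have the fixed price $\Omega$.
\end{itemize}
A buyer who owns only switches can finish for less than $\Omega$ by waiting for the last stage. So she never pays a price of $\Omega$ or more. In stage $t\le s$ she therefore chooses $z^{2t-1}$ freely, and $z^{2t-2}$ subject to $z_i=1$ for the attacked switches. Her total cost is
\[
\const+W(z)-\lambda^\top z+M\sum_{j\text{ even}}|z^j| .
\]
As $0\le W\le\rho U$, this is nondecreasing in every universal coordinate. Taking minima and maxima over later blocks preserves this property. Hence it is optimal for the buyer to take all unattacked switches of $N_{2t-2}$, and for the adversary to spend his whole budget on $N_{2t-2}$. In effect he chooses a balanced $z^{2t-2}$, and the last sum is constant.
\end{proof}

We use the following theorem of Stockmeyer and Wrathall \cite{Sto76,Wra76}. For fixed $q\ge1$, it is $\Sigma^p_q$-complete to decide a sentence
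\begin{equation}\label{eq:qbf}
\exists X_1\forall X_2\cdots\mathsf{Q}X_q:\ \psi ,
\end{equation}
where $\psi=\varphi$ for odd $q$, $\psi=\neg\varphi$ for even $q$, and $\varphi$ is in 3-CNF. We also need a version with sparse equations.

\begin{lemma}\label{lem:eq}
For fixed $q\ge1$, it is $\Sigma^p_q$-hard to decide $\exists z^1\forall z^2\cdots\mathsf{Q}z^q:\Psi$ over binary vectors, where $\Psi$ is $Az=b$ for odd $q$ and $Az\ne b$ for even $q$. This holds even if $A$ and $b$ have nonnegative integer entries given in unary, $A$ has $2m$ rows, and each column has at most one nonzero entry in the first $m$ rows and at most one in the last $m$ rows.
\end{lemma}
\begin{proof}
Start from \eqref{eq:qbf}. To the last block add a variable $\overline x$ for each variable $x$, a variable $y_o$ for each occurrence $o$ of a literal, and variables $s_C,s'_C$ for each clause $C$. The first group of equations contains, for each literal $\ell$ with $r_\ell$ occurrences and opposite literal $\overline\ell$,
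\[
r_\ell\,\overline\ell+\sum_{o\text{ occurrence of }\ell}y_o=r_\ell .
\]
The second group contains all equations $x+\overline x=1$ and $\sum_{o\in C}y_o+s_C+s'_C=3$. In a solution, $y_o$ is the truth value of its literal. So an assignment of the original variables extends to a solution if and only if it satisfies $\varphi$. Every variable occurs at most once in each group. Zero rows make the groups equally large.
\end{proof}

For such a system, let $n$ be the number of columns. Column $i$ has an entry $a_i\ge0$ in a row $u_i\le m$, an entry $a'_i\ge0$ in a row $v_i>m$, and zeros elsewhere. Let $L$ be one more than the sum of all entries of $A$ and $b$. For binary $z$,
\begin{equation}\label{eq:mod}
Az=b\iff Az\equiv b\pmod L .
\end{equation}
To \emph{pad} a universal block means to double it by adding variables that occur in no equation. Every assignment of the old variables then extends to a balanced one. After padding, the quantifier may thus be restricted to balanced vectors.

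\subsection{Robust Multi-Stage Purchasing}\label{sec:fixedpurch}

\begin{theorem}\label{thm:purch}
For fixed $K\ge3$, $K$-stage \textsc{Purchasing} with discrete budgeted uncertainty is strongly $\Sigma^p_{2K-4}$-complete.
\end{theorem}
\begin{proof}
Suppose that the prices $p_e$ of stage $K-1$ have been revealed and that $R$ is the set of missing items. By \eqref{eq:top} and an exchange of two minima, the optimal remaining cost is
\begin{equation}\label{eq:last}
\min_{\pi\ge0}\Big(\Gamma_K\pi+\sum_{e\in R}\min\{p_e,\ c^K_e+[d^K_e-\pi]_+\}\Big).
\end{equation}
Only $\pi=0$ and $\pi=d^K_e$ need to be tried, so this is computable in polynomial time. There are $2K-4$ moves before this point, starting with the buyer. This proves membership.

For hardness, let $s=K-2$ and take an instance of Lemma~\ref{lem:eq} with $q=2s$. We will arrange that the function minimized in \eqref{eq:last} has the same value at $0,L,\dots,2mL$ exactly when the equations hold.

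\textbf{Step 1: Intervals.} Let $J_j=[(j-1)L,jL]$ for $j=1,\dots,2m$. Give variable $i$ the interval
\[
I_i=[\,u_iL-a_i,\ (v_i-1)L+a'_i\,].
\]
The length $|I_i\cap J_j|$ is congruent to $A_{ji}$ modulo $L$. For each $j$, add to the last block $n$ \emph{filler} variables with interval $J_j$. Put $\beta_j=nL+b_j$ and consider the equations
\begin{equation}\label{eq:cells}
\sigma_j(z):=\sum_iz_i\,|I_i\cap J_j|=\beta_j\qquad(j=1,\dots,2m).
\end{equation}
The original variables contribute between $0$ and $nL$ to $\sigma_j$. By \eqref{eq:mod}, an assignment of them extends to a solution of \eqref{eq:cells} if and only if $Az=b$. So we may replace $Az=b$ by \eqref{eq:cells} in the sentence. Now pad all universal blocks, using the interval $[0,0]$. Let $\nu\ge n+1$ be the resulting number of variables.

\textbf{Step 2: Items.} Create one item for each variable. For each $j$, also create $\nu L-\beta_j$ \emph{ballast} items with interval $[jL-1,jL]$. For an item $e$ with interval $[l_e,r_e]$, let $g_e(\pi)=\min\{r_e-l_e,[r_e-\pi]_+\}$ be the length of its part to the right of $\pi$. Define
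\[
h_z(\pi)=\nu\pi+\sum_{e\text{ ballast}}g_e(\pi)+\sum_iz_ig_i(\pi).
\]
On $[(j-1)L,jL-1]$ the ballast terms are constant and each of the $\nu$ variable terms has slope at least $-1$, so $h_z$ is nondecreasing. On $[jL-1,jL]$ it is affine, and beyond $2mL$ it is increasing. Its minimum over $\pi\ge0$ is therefore attained at one of $0,L,\dots,2mL$. Moreover,
\[
h_z(jL)-h_z((j-1)L)=\nu L-(\nu L-\beta_j)-\sigma_j(z)=\beta_j-\sigma_j(z).
\]
Let a bar denote the mean over these $2m+1$ points, and put $\Delta(z)=\overline h_z-\min_{\pi\ge0}h_z(\pi)$. Then $\Delta(z)=0$ if \eqref{eq:cells} holds, and $\Delta(z)\ge1/(2m+1)$ otherwise. Let $M$ be the value of $\overline h_z$ at the all-ones vector. All terms of $h_z$ are nonnegative, so $\Delta(z)\le M$ and $\overline g_i\le M$.

\textbf{Step 3: The end game.} The switches are the items of the first $2s-1$ blocks. We call the items of block $2s$ \emph{inner}. Let $w_i=M-\overline g_i$ for variable items and $w_e=0$ for ballast. There are two stages.
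\begin{itemize}
\item In the first, switches and ballast have the fixed price $w_e+r_e-l_e$. Inner items have nominal cost $0$ and deviation $w_e+r_e-l_e$. The budget is half the number of inner items.
\item In the second, every item has nominal cost $w_e$ and deviation $r_e$. The budget is $\nu$.
\end{itemize}
Let $z^{2s}$ indicate the inner items attacked in the first of these stages. The other inner items contribute $0$ to the sum in \eqref{eq:last}, and every further missing item contributes $w_e+g_e(\pi)$. Hence \eqref{eq:last} equals
\[
\sum_iw_iz_i+\overline h_z-\Delta(z)=\const+M|z|-\Delta(z).
\]
This is nondecreasing in each coordinate, so the adversary may choose $z^{2s}$ balanced. Thus
\[
W(z^1,\dots,z^{2s-1})=\const+M\sum_{j<2s}|z^j|+\max_{z^{2s}\text{ balanced}}\big(-\Delta(z)\big).
\]
Lemma~\ref{lem:quant} with $\lambda_i=M$ gives a $K$-stage instance with $\Rob=\const+\Val(-\Delta)$, where $\Val$ runs over all $2s$ blocks. The sentence is true if and only if $\Val(-\Delta)\le-1/(2m+1)$. All numbers and the number of items are polynomially bounded.
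\end{proof}

A $K$-stage game has $2K-1$ moves. Together with Lemma~\ref{lem:transfer}, this gives the general bounds.

\begin{cor}\label{cor:all}
For fixed $K\ge3$ and discrete budgeted uncertainty, the $K$-stage version of every problem with large solutions is strongly $\Sigma^p_{2K-4}$-hard and lies in $\Sigma^p_{2K-1}$.
\end{cor}

By Theorem~\ref{thm:purch}, the lower bound cannot be raised unless the polynomial hierarchy collapses.

\subsection{Robust Multi-Stage Selection}\label{sec:sel}

In the selection problem, the feasible sets are all subsets of $E$ of a given size, which we write as $|E|-k$.

\begin{theorem}\label{thm:sel}
For fixed $K\ge2$, $K$-stage selection with discrete budgeted uncertainty is strongly $\Sigma^p_{2K-3}$-complete.
\end{theorem}
\begin{proof}
Let $c_e$ and $\overline c_e$ be the nominal and upper costs of the last stage, and let $R$ be the set of unbought items, with $|R|\ge k$. The buyer takes all but the $k$ most expensive items of $R$. By \eqref{eq:top}, at prices $p_e$ she pays $\max_{\alpha\ge0}(\sum_{e\in R}\min\{\alpha,p_e\}-k\alpha)$. Call $\min\{\alpha,\overline c_e\}-\min\{\alpha,c_e\}$ the \emph{gain} of $e$ at $\alpha$. Exchanging two maxima shows that the last stage has value $\max_{\alpha\ge0}H(\alpha)$, where
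\begin{equation}\label{eq:H}
H(\alpha)=-k\alpha+\sum_{e\in R}\min\{\alpha,c_e\}+(\text{sum of the $\Gamma_K$ largest gains in $R$}).
\end{equation}
Only $\alpha=0$ and the values $c_e,\overline c_e$ need to be tried, so this is computable in polynomial time (compare \cite{CGKZ18}). There are $2K-3$ moves before the last stage, which proves membership.

For hardness, take an instance of Lemma~\ref{lem:eq} with $q=2K-3$ whose universal blocks have already been padded.

\textbf{Step 1: Intervals.} Let $\tau_j=jL$ for $1\le j\le m$ and $\tau_j=(j+m)L$ for $m<j\le2m+1$. The \emph{tent} of an interval $[l,r]$ is the function $T(\tau)=[\min\{\tau-l,r-\tau\}]_+$. Give variable $i$ the interval $[\tau_{u_i}-a_i,\ \tau_{v_i}+a'_i]$. Its midpoint lies between $\tau_m$ and $\tau_{m+1}$. Its tent therefore satisfies, modulo $L$,
\[
T_i(\tau_j)\equiv\sum_{h\le j}A_{hi}\quad(j\le m),\qquad
T_i(\tau_j)\equiv\sum_{h\ge j}A_{hi}\quad(m<j\le2m).
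\]
Also $T_i\le2mL$ and $T_i(\tau_{2m+1})=0$.

For $j\le2m$, let $b'_j\in\{0,\dots,L-1\}$ be the residue of the corresponding partial sum of $b$, and let $\beta_j=2mnL+b'_j$. For each such $j$, add to the last block $2mn$ fillers with interval $[\tau_j-L,\tau_j+L]$. Their tents are $L$ at $\tau_j$ and $0$ at every other $\tau_h$. Put $\beta_{2m+1}=0$ and
\[
D_j(z)=\sum_iz_iT_i(\tau_j)-\beta_j\qquad(j=1,\dots,2m+1).
\]
We always have $D_{2m+1}=0$. The partial sums determine the rows, and the original variables contribute at most $2mnL$ to each sum. So by \eqref{eq:mod}, an assignment of the original variables satisfies $Az=b$ if and only if the fillers can be chosen so that all $D_j(z)$ are equal.

\textbf{Step 2: The end game.} Create a switch for each variable. With $\beta=\max_j\beta_j$, create $\beta-\beta_j$ ballast items with interval $[\tau_j-1,\tau_j+1]$ for each $j\le2m+1$. Let $k$ be the number of items so far. For each $j\le2m+1$, add $2k$ \emph{anchors} with interval $[\tau_j,\tau_j]$. All but $k$ items must be selected, so some feasible set contains all switches.

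There is one stage, with budget $2k$. Let $\Theta=\tau_{2m+1}$. An item with interval $[l_e,r_e]$ has nominal cost $c_e=l_e\in[0,\Theta]$ and upper cost $\overline c_e=\Theta+l_e+r_e$.

\textbf{Step 3: Its value.} Let $\pi(\alpha)$ be the largest gain of an anchor. At least $2k$ unbought items have this gain, and at most $k$ have a larger one. So \eqref{eq:H} becomes
\[
H(\alpha)=G(\alpha)+\sum_{e\in R\text{ not an anchor}}\max\big\{\min\{\alpha,c_e\},\ \min\{\alpha,\overline c_e\}-\pi(\alpha)\big\},
\]
where $G(\alpha)=-k\alpha+2k\sum_j\min\{\alpha,\tau_j\}+2k\pi(\alpha)$. The function $\pi$ has slopes $0$ and $1$. Hence the sum over $e$ has slopes in $[-k,k]$.

On $[0,\Theta]$ the slope of $G$ is at least $k$. For $\alpha\ge\Theta$ it is $k$ where $\pi$ increases and $-k$ where $\pi$ is constant. In this range
\[
\pi(\alpha)=\max_j\min\{\alpha-\tau_j,\ \Theta+\tau_j\}.
\]
Let $\alpha_j=\Theta+2\tau_j$. Then $\pi$ increases on $[\Theta,\alpha_1]$ and is constant beyond $\alpha_{2m+1}$. On $[\alpha_j,\alpha_{j+1}]$ it equals $\max\{\Theta+\tau_j,\alpha-\tau_{j+1}\}$, so there $H$ is first nonincreasing and then nondecreasing. It follows that $H$ attains its maximum at some $\alpha_j$.

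We have $\pi(\alpha_j)=\Theta+\tau_j$, so $G(\alpha_j)$ does not depend on $j$. The summand of $e$ at $\alpha_j$ is
\[
\max\{l_e,\min\{\tau_j,\ l_e+r_e-\tau_j\}\}=l_e+T_e(\tau_j).
\]
The ballast tents add up to $\beta-\beta_j$ at $\tau_j$. Therefore
\[
W(z)=\const+\sum_il_iz_i+\max_jD_j(z).
\]
The mean $\overline D(z)$ of the $D_j(z)$ is affine in $z$. Choose $\lambda$ so that $\lambda^\top z$ is the linear part of $\sum_il_iz_i+\overline D(z)$. Lemma~\ref{lem:quant} with $s=K-1$ gives
\[
\Rob=\const+\Val\big(\max_jD_j-\overline D\big).
\]
The function in parentheses is nonnegative, and it vanishes exactly when all $D_j$ are equal. So its $\Val$ is $0$ if and only if the sentence is true.
\end{proof}

\subsection{Robust Multi-Stage Representative Selection and Shortest Path}\label{sec:rep}

In representative selection, $E$ is partitioned into parts, and a feasible set contains exactly one item of each part. In the acyclic shortest path problem, the feasible sets are the arc sets of the source--sink paths in an acyclic digraph.

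\begin{theorem}\label{thm:rep}
With discrete budgeted uncertainty, $K$-stage representative selection is strongly $\Sigma^p_{2K-3}$-complete for fixed $K\ge2$. The same holds for acyclic shortest path for fixed $K\ge3$.
\end{theorem}
\begin{proof}
Take a padded instance of Lemma~\ref{lem:eq} with $q=2K-3$. For column $i$, form a list of $k_i=\sum_jA_{ji}$ numbers that contains $A_{ji}$ copies of $j$. For $0\le t\le k_i$, let $h_i(t)$ be the sum of its $t$ largest members. Then
\[
\max_{0\le t\le k_i}\big(h_i(t)-\pi t\big)=\sum_jA_{ji}[j-\pi]_+ .
\]
Let $\Gamma=k_0=\sum_{i=1}^nk_i$. For $0\le t\le\Gamma$ define
\[
h_0(t)=2m\Gamma+\max_{\pi\in\{0,\dots,2m\}}\Big(\pi(t-\Gamma)-\sum_jb_j[j-\pi]_+\Big).
\]
The functions $h_0,\dots,h_n$ are nonnegative and nondecreasing.

The end game has parts $0,\dots,n$ and one stage, with budget $\Gamma$. Part $i$ has $k_i+1$ items with nominal costs $h_i(0),\dots,h_i(k_i)$ and common upper cost $h_i(k_i)$. With $t\le k_i$ attacks, the adversary can raise the cheapest price in this part to $h_i(t)$ and no higher. Further attacks gain nothing. For $i\ge1$, one item of part $i$ is the switch of variable $i$. Then
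\[
W(z)=\max_{0\le t_i\le k_i}\Big(h_0\Big(\Gamma-\sum_{i\ge1}z_it_i\Big)+\sum_{i\ge1}z_ih_i(t_i)\Big)
=2m\Gamma+\max_{\pi\in\{0,\dots,2m\}}D_\pi(z),
\]
where $D_\pi(z)=\sum_j(Az-b)_j[j-\pi]_+$. We have $D_{2m}=0$, and the system $D_0=\dots=D_{2m-1}=0$ is triangular in $Az-b$ with unit diagonal. So all $D_\pi(z)$ are equal if and only if $Az=b$. Hardness follows from Lemma~\ref{lem:quant} by subtracting their mean, as at the end of the proof of Theorem~\ref{thm:sel}.

For shortest path, turn the parts into consecutive bundles of parallel arcs. To obtain a simple digraph, subdivide each arc and give its second half the fixed price $0$. All source--sink paths have the same number of arcs, and $W$ is unchanged.

For membership, we evaluate the last stage. In representative selection, $t$ attacks can raise all prices of a part to at least $\theta$ exactly if no upper cost and at most $t$ nominal costs of the part are below $\theta$. The best split of the budget among the unserved parts is then found by dynamic programming. So $V_K(X)$ is computable in polynomial time.

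For shortest path, let $\eta(u,v,t)$ be the largest $u$--$v$ distance that $t\le|E|$ attacks can produce in the last stage. This table does not depend on the play, and it is computable in polynomial time with an NP oracle. If the owned arcs lie on a source--sink path, acyclicity determines their order, and no arc is usable in two different gaps between them. Given $\eta$, the same dynamic program therefore computes $V_K(X)$. For $K\ge3$, the first existential quantifier guesses the oracle answers, with witnesses for the positive ones, and the first universal quantifier checks the negative ones. So the problem is in $\Sigma^p_{2K-3}$.
\end{proof}

\subsection{Robust Multi-Stage Assignment and Spanning Tree}\label{sec:graphs}

Here the feasible sets are the perfect matchings of a complete bipartite graph, or the spanning trees of a graph. The last attack can now search for a clique, which adds one level. The two end games below adapt known reductions from the clique problem. The first is Stockmeyer's reduction to small violators of Hall's condition (see \cite{McC83}). The second is the reduction to $k$-cut \cite{GH94}, whose connection to raising spanning tree costs appears in \cite{FS99}. The pigeonhole argument that keeps the adversary consistent is the one used in \cite{GLW22a}.

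\begin{theorem}\label{thm:graphs}
For fixed $K\ge2$, $K$-stage assignment and $K$-stage spanning tree with discrete budgeted uncertainty are strongly $\Sigma^p_{2K-2}$-complete.
\end{theorem}
\begin{proof}
A cheapest completion in the last stage can be found in polynomial time, which gives membership. For hardness, let $s=K-1$ and take a sentence \eqref{eq:qbf} with $q=2s$. Let $n_\exists$ be its number of existential variables.

We first build a graph $H$. It has a group of two literal vertices for each variable, and a group of three occurrence vertices for each clause. Let $k$ be the number of groups; we may assume $k\ge4$. Vertices from different groups are adjacent, except that a literal is not adjacent to the occurrences of its negation. For each existential variable $x$, add the edge $x\overline x$ and $k-2$ new vertices that form a $k$-clique with $x$ and $\overline x$. Finally add $k$ isolated vertices.

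For $j\le2s-1$, let $N_j$ be the set of literal vertices of $X_j$, and let $N$ be the union of these sets. For $z\in\{0,1\}^N$, obtain $H_z$ by deleting the vertices $v\in N$ with $z_v=0$. Let $\chi(z)=1$ if $H_z$ has a $k$-clique, and $\chi(z)=0$ otherwise. Put
\[
f(z)=(n_\exists+1)\chi(z)+\sum_{j\text{ odd}}\big(|N_j|-|z^j|\big).
\]

\textbf{Claim 1:} The sentence is true if and only if $\Val(f)\le n_\exists$.

\emph{Proof of the claim.} Call a variable of the first $2s-1$ blocks \emph{empty}, \emph{proper} or \emph{full} if $H_z$ contains none, one or both of its literals. If some existential variable is full, then $\chi(z)=1$. Otherwise every $k$-clique of $H_z$ has one vertex in each group. In that case $\chi(z)=1$ exactly if $\varphi$ has a satisfying assignment whose true literals all lie in $H_z$.

Suppose that the sentence is true. The minimizer keeps her variables proper, and she follows a winning strategy as long as the universal variables are proper. A balanced block with an improper variable contains an empty one. So in either case $\chi(z)=0$ and $f(z)=n_\exists$.

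Suppose that the sentence is false. The maximizer keeps his variables proper, and he follows a winning strategy as long as the existential variables are proper. If all of them are proper, or one is full, then $\chi(z)=1$. Otherwise more than $n_\exists$ existential literals are deleted. So $f(z)>n_\exists$, which proves the claim.

It now suffices to give end games with one stage, switches indexed by $N$, and $W=\const+\chi$. We then multiply their costs by $n_\exists+1$ and apply Lemma~\ref{lem:quant}, with $\lambda$ the indicator vector of the existential blocks. This yields $\Rob=\const+\Val(f)$. Below, a \emph{vulnerable} edge has nominal cost $0$ and deviation $1$, and $g=\binom k2$.

\textbf{Claim 2:} Assignment has such an end game.

\emph{Proof of the claim.} The right side consists of $V(H)$, a vertex $e'$ for each $e\in E(H)$, vertices $v',v''$ for each $v\in N$, and $g-k-1$ spare vertices. The left side consists of $E(H)$, a vertex $a_v$ for each $v\in N$, and enough dummy vertices to make the sides equally large. The edges $ee'$ are vulnerable. The following edges have the fixed price $0$:
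\begin{itemize}
\item those from $e\in E(H)$ to its endpoints, to $v'$ for its endpoints $v\in N$, and to all spare vertices;
\item the edges $a_vv'$ and all edges at dummy vertices.
\end{itemize}
All other edges have the fixed price $1$. The switches are the edges $a_vv''$, and the budget is $g$.

Let $F$ be the set of those $e\in E(H)$ for which $ee'$ is attacked. A completion of cost $0$ must use $a_vv'$ whenever $z_v=1$. Such a completion exists if and only if $F$ can be matched at price $0$ into $V(H)$, the spare vertices and $\{v':z_v=0\}$.

Consider a nonempty $F'\subseteq F$ with $j$ endpoints, of which $j_0$ are missing from $H_z$. It has $j+j_0+g-k-1$ neighbors in this matching problem. Moreover,
\[
|F'|-j\le\min\Big\{g,\binom j2\Big\}-j\le g-k,
\]
with equality throughout exactly if $j=k$ and $|F'|=g$. So $F'$ violates Hall's condition exactly if it is the edge set of a $k$-clique of $H_z$, and then its deficiency is $1$. In that case all but one $e\in F$ can be matched at price $0$, and the last one is matched to $e'$ at price $1$. Hence $W=\chi$.

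\textbf{Claim 3:} Spanning tree has such an end game.

\emph{Proof of the claim.} Let $\nu=|V(H)|$ and $B=(k+1)\nu+1$. Make all edges of $H$ vulnerable and add a root. Join each $v\in V(H)$ to the root by $B-\deg_H(v)$ new paths of length two. On each path, the edge at $v$ is vulnerable and the edge at the root has the fixed price $0$. So $v$ meets exactly $B$ vulnerable edges. Also join $v$ to the root by an edge of fixed price $1$, which is the switch of $v$ if $v\in N$. The budget is $kB-g$.

After the attack, consider the graph formed by the owned switches and the edges of price $0$. A cheapest completion costs one less than its number of components. Let $S$ be the set of vertices outside the component of the root. Then $S\subseteq V(H_z)$. Each vertex of $S$ requires at least $B-\nu$ attacks on its own paths, and $(k+1)(B-\nu)>kB$. So $|S|\le k$, and the cost is at most $k$.

The cost equals $k$ exactly if $S$ consists of $k$ isolated vertices. Isolating $k$ vertices of $H_z$ that span $h$ edges takes $kB-h$ attacks. This is within the budget exactly if they form a clique. Cost $k-1$ can always be reached, by isolating $k-1$ of the vertices of degree $0$ in $H$ with $(k-1)B\le kB-g$ attacks. Hence $W=k-1+\chi$. This proves the claim and the theorem.
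\end{proof}

\section{Conclusions}\label{sec:concl}

The nominal problem has little influence on the complexity of robust multi-stage optimization with budgeted costs, provided that it has large solutions. With an unbounded number of stages, the problem is PSPACE-complete for both discrete and continuous budgets. With a fixed number $K\ge3$ of stages and discrete budgets, it lies between levels $2K-4$ and $2K-1$ of the polynomial hierarchy. Together with \cite{GLW22a}, our results show that each of these four levels occurs.

Several questions remain. We found the exact level one problem at a time, and a structural criterion that determines it would be useful. Our membership proof for acyclic shortest path needs $K\ge3$; for $K=2$ it only places the problem in $\mathrm{P}^{\mathrm{NP}}$. Finally, our reductions use a separate budget for each stage, as in \cite{GLW22a}. We do not know whether the same bounds hold if one budget is shared by all stages.

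\begin{thebibliography}{GJOW26}

\bibitem[BCCH24]{BCCH24}
A.~Boggio Tomasaz, M.~Carvalho, R.~Cordone, and P.~Hosteins.
On the completeness of several fortification-interdiction games in the polynomial hierarchy.
arXiv:2406.01756, 2024.

\bibitem[BG20]{BG20}
M.~Bold and M.~Goerigk.
Recoverable robust single machine scheduling with polyhedral uncertainty.
Preprint, 2020.

\bibitem[BK17]{BK17}
C.~Buchheim and J.~Kurtz.
Min--max--min robust combinatorial optimization.
\emph{Mathematical Programming}, 163:1--23, 2017.

\bibitem[BS03]{BS03}
D.~Bertsimas and M.~Sim.
Robust discrete optimization and network flows.
\emph{Mathematical Programming}, 98:49--71, 2003.

\bibitem[CGKZ18]{CGKZ18}
A.~Chassein, M.~Goerigk, A.~Kasperski, and P.~Zieli\'nski.
On recoverable and two-stage robust selection problems with budgeted uncertainty.
\emph{European Journal of Operational Research}, 265:423--436, 2018.

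\bibitem[FS99]{FS99}
G.~N. Frederickson and R.~Solis-Oba.
Increasing the weight of minimum spanning trees.
\emph{Journal of Algorithms}, 33:244--266, 1999.

\bibitem[GH94]{GH94}
O.~Goldschmidt and D.~S. Hochbaum.
A polynomial algorithm for the $k$-cut problem for fixed $k$.
\emph{Mathematics of Operations Research}, 19:24--37, 1994.

\bibitem[GH21]{GH21}
M.~Goerigk and M.~Hartisch.
Multistage robust discrete optimization via quantified integer programming.
\emph{Computers \& Operations Research}, 135:105434, 2021.

\bibitem[GHW26]{GHW26}
M.~Goerigk, D.~Henke, and L.~Wulf.
The complexity landscape of two-stage robust selection problems with budgeted uncertainty.
arXiv:2602.16465, 2026.

\bibitem[GJ79]{GJ79}
M.~R. Garey and D.~S. Johnson.
\emph{Computers and Intractability}.
W.~H. Freeman, 1979.

\bibitem[GJOW26]{GJOW26}
C.~Gr\"une, B.~Johannes, J.~B. Orlin, and L.~Wulf.
Completeness in the polynomial hierarchy and PSPACE for many natural problems derived from NP.
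arXiv:2602.12350, 2026.

\bibitem[GKZ22]{GKZ22}
M.~Goerigk, A.~Kasperski, and P.~Zieli\'nski.
Robust two-stage combinatorial optimization problems under convex second-stage cost uncertainty.
\emph{Journal of Combinatorial Optimization}, 43:497--527, 2022.

\bibitem[GLW22a]{GLW22a}
M.~Goerigk, S.~Lendl, and L.~Wulf.
On the complexity of robust multi-stage problems in the polynomial hierarchy.
arXiv:2209.01011, 2022.

\bibitem[GLW22b]{GLW22b}
M.~Goerigk, S.~Lendl, and L.~Wulf.
Recoverable robust representatives selection problems with discrete budgeted uncertainty.
\emph{European Journal of Operational Research}, 2022.

\bibitem[GW23]{GW23}
C.~Gr\"une and L.~Wulf.
Completeness in the polynomial hierarchy for many natural problems in bilevel and robust optimization.
arXiv:2311.10540, 2023.

\bibitem[GW24]{GW24}
C.~Gr\"une and L.~Wulf.
On the complexity of recoverable robust optimization in the polynomial hierarchy.
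arXiv:2411.18590, 2024.

\bibitem[HKW15]{HKW15}
G.~A. Hanasusanto, D.~Kuhn, and W.~Wiesemann.
$K$-adaptability in two-stage robust binary programming.
\emph{Operations Research}, 63:877--891, 2015.

\bibitem[JKZ24]{JKZ24}
M.~Jackiewicz, A.~Kasperski, and P.~Zieli\'nski.
Computational complexity of the recoverable robust shortest path problem with discrete recourse.
arXiv:2403.20000, 2024.

\bibitem[McC83]{McC83}
S.~T. McCormick.
\emph{A Combinatorial Approach to Some Sparse Matrix Problems}.
PhD thesis, Stanford University, 1983.

\bibitem[Pap85]{Pap85}
C.~H. Papadimitriou.
Games against nature.
\emph{Journal of Computer and System Sciences}, 31:288--301, 1985.

\bibitem[PKGH26]{PKGH26}
M.~Poss, J.~Kurtz, M.~Goerigk, and D.~Henke.
The complexity landscape of robust (integer) linear programming.
arXiv:2608.21574, 2026.

\bibitem[Sto76]{Sto76}
L.~J. Stockmeyer.
The polynomial-time hierarchy.
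\emph{Theoretical Computer Science}, 3:1--22, 1976.

\bibitem[Wra76]{Wra76}
C.~Wrathall.
Complete sets and the polynomial-time hierarchy.
\emph{Theoretical Computer Science}, 3:23--33, 1976.

\end{thebibliography}
\end{document}
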